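# Isoperimetric bounds for rotational dependence on a discrete torus, with application to wind direction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bivariate wrapped geometric distributions of Dhakad, Jha and Mukherjee couple two discrete directions through a factor $1+\rho\cos(x-\delta y)$. We ask how strongly such a factor can make two directions rotate together, as measured by the Fisher–Lee concordance $\Delta\in[-1,1]$. For arbitrary positive weights on $m_1,m_2\ge3$ directions, we show that $\Delta$ is an explicit multiple of a product of two areas, and that it has sign $\delta$ for negative as well as positive $\rho$. The isoperimetric inequality for polygons then gives the sharp bound $|\Delta|\le 3\rho^2\cot(\pi/m_1)\cot(\pi/m_2)/(2m_1m_2)$, which is always below $3/(2\pi^2)\approx0.152$. For all probability tables of rank at most three, the sharp bound is $2/9$, and we determine the extremal tables. For a factor built from a planar convex body and its polar, we express the supremum of $|\Delta|$ over finitely supported weights through a volume product. This supremum is smallest exactly for ellipses, which give the cosine factor. The bounds are evaluated for three published wind direction fits.

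## 1 Introduction

Wind directions are commonly reported as compass points, so simultaneous readings from two stations form a contingency table with cyclically ordered rows and columns. A basic question about such a table is whether the two directions turn together. As one moves around the compass, the other may follow it in the same sense, in the opposite sense, or not at all.

Dhakad, Jha and Mukherjee (2026) introduced the bivariate wrapped geometric (BWG) distribution and its generalization (BGWG) for these data. Both multiply two univariate weights by $1+\rho\cos(x-\delta y)$ and renormalize. For $\rho>0$, the authors read $\delta=1$ as rotational and $\delta=-1$ as anti-rotational dependence. They assign no sense of rotation when $\rho<0$, which is the case in two of their three fits. They also interpret a large $|\rho|$ as strong association, having proved that the Jupp–Mardia correlation of the BWG distribution is monotone on each side of $\rho=0$. This leaves open how much rotational dependence the models have, and how much any model of this form could have.

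Moment-based correlations have been computed for circulas (Jones et al. 2015; Kato et al. 2022) and for bivariate von Mises models (Chakraborty and Wong 2018). Ogata (2022) studied circular Fréchet–Hoeffding bounds, and Majumdar (2026) proposed a circular rank measure of functional dependence. The calculations for circulas do not transfer to the present models, because multiplying by weights changes the joint law of the circular ranks.

The closest extremal result concerns linear data. Blier-Wong (2026) gives the sharp ranges of Kendall's $\tau$ and Spearman's $\rho_S$ over Sarmanov copulas, which have rank at most two. The circular analogue of $\tau$, the concordance $\Delta$ of Fisher and Lee (1982), vanishes on all such distributions. Rank three, the rank of the cosine factor, is the first at which rotation can occur. We know of no earlier sharp bound on $\Delta$, either for the reweighted cosine models or for rank three.

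Our approach is geometric. A table of rank three determines two closed polygons, and $\Delta$ is 24 times the product of their signed areas. Nonnegativity of the table bounds the lengths of the polygons, measured in mutually polar gauges. Maximizing $\Delta$ thus becomes a pair of isoperimetric problems, linked by the volume product of a convex body.

Section 2 defines the models and the coefficient. Section 3 gives the exact concordance of the cosine models and its sharp bound, and Section 4 treats other models of rank three. Section 5 returns to the wind direction fits, and Section 6 concludes. Proofs are collected in the appendices.

## 2 Models and concordance for discrete circular data

### 2.1 Cosine-tilted distributions

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $e(x)=(\cos x,\sin x)$. Let $\mu$ and $\nu$ be probability mass functions (pmfs) on $\mathbb T$ whose supports have $m_1\ge3$ and $m_2\ge3$ points. For $\rho\in[-1,1]$ and $\delta\in\{-1,1\}$, the *cosine-tilted distribution* is

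$$P(x,y)=\frac1Z\,\mu(x)\nu(y)\{1+\rho\cos(x-\delta y)\}.\tag{1}$$

Write $a=\sum_x\mu(x)e(x)$ and $b=\sum_y\nu(y)e(y)$. Then $|a|,|b|<1$, and

$$Z=1+\rho\gamma,\qquad \gamma=a_1b_1+\delta a_2b_2,\qquad|\gamma|\le|a||b|<1 .$$

In general $\mu$ and $\nu$ are not the marginals of $P$.

After a rotation of each circle, the BGWG distribution is the case

$$\mu\!\left(\frac{2\pi\zeta_1}{m_1}\right)\propto q^{\zeta_1}+q^{m_1-\zeta_1},\qquad \nu\!\left(\frac{2\pi\zeta_2}{m_2}\right)\propto s^{\zeta_2}+s^{m_2-\zeta_2}.$$

Here $q,s\in(0,1)$, $\zeta_1=(k-\alpha)\bmod m_1$ and $\zeta_2=(l-\beta)\bmod m_2$. The integers $k,l$ index the categories, and $\alpha,\beta$ are real location parameters. Integer $\alpha$ and $\beta$ give the BWG distribution.

### 2.2 Fisher–Lee concordance

Let $o(x_1,x_2,x_3)$ equal $1$ for three distinct directions in anticlockwise order, $-1$ for clockwise order, and $0$ if two coincide. With representatives in $[0,2\pi)$,

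$$o(x_1,x_2,x_3)=\operatorname{sgn}(x_2-x_1)+\operatorname{sgn}(x_3-x_2)+\operatorname{sgn}(x_1-x_3).\tag{2}$$

For three independent draws $(X_i,Y_i)$ from $P$, put

$$\Delta=E\{o(X_1,X_2,X_3)\,o(Y_1,Y_2,Y_3)\}.$$

This is the coefficient of Fisher and Lee (1982), with tied triples counted as neither concordant nor discordant. Positive values mean rotational dependence and negative values mean anti-rotational dependence. Since $\Delta$ uses only the cyclic orders, it needs no mean direction and is unchanged by rotations.

For comparison with the bounds below, the uniform distribution on the diagonal of an $m\times m$ table has $\Delta=(1-1/m)(1-2/m)$. This is about $0.820$ for $m=16$.

## 3 Properties of the cosine-tilted models

### 3.1 Sense of rotation

Let $S(\mu)$ be the expected area of the triangle whose vertices are three independent $\mu$-distributed points of the unit circle.

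**Theorem 1.** *The distribution (1) has*

$$\Delta=\frac23\,\delta\,\frac{\rho^2}{(1+\rho\gamma)^3}\,S(\mu)\,S(\nu).$$

**Corollary 1.** *For every distribution (1) with $\rho\ne0$, the sign of $\Delta$ is $\delta$. For fixed $\mu,\nu,\delta$, the function $|\Delta|$ is strictly decreasing in $\rho$ on $[-1,0]$ and strictly increasing on $[0,1]$.*

See Appendix A for the proofs.

The reading of $\delta$ as the sense of rotation therefore extends to negative $\rho$, for all BWG and BGWG distributions with $m_1,m_2\ge3$. Changing the sign of $\rho$ shifts $y$ by a half-turn inside the cosine, and a half-turn preserves cyclic order.

### 3.2 Largest attainable concordance

Put

$$\kappa_m=\frac1m\cot\frac\pi m<\frac1\pi,\qquad c(m_1,m_2)=\frac32\kappa_{m_1}\kappa_{m_2},\qquad \lambda=\frac{\sqrt{(1-|a|^2)(1-|b|^2)}}{Z}.$$

**Theorem 2.** *Every distribution (1) satisfies*

$$|\Delta|\le c(m_1,m_2)\,\rho^2\lambda^3\le c(m_1,m_2)\,\rho^2<\frac{3}{2\pi^2}.\tag{3}$$

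*If both supports are equally spaced and $\rho\neq0$, then $|\Delta|=c(m_1,m_2)\rho^2$ holds if and only if $\mu$ and $\nu$ are both uniform.*

**Corollary 2.** *Fix $m_1,m_2\ge3$. The values of $\Delta$ over the BWG family, with $q,s\in(0,1)$, form exactly the open interval $(-c(m_1,m_2),c(m_1,m_2))$. The BGWG family has the same range.*

See Appendix B for the proofs.

For $m=4$, $8$ and $16$, the ceiling $c(m,m)$ is about $0.094$, $0.137$ and $0.148$. The last value is less than a fifth of the concordance of a uniform diagonal table of the same size. Replacing the wrapped geometric weights by skewed, multimodal or unrestricted weights cannot raise it.

## 4 Generalization to distributions of rank three

Since the weights cannot lift the ceiling, we now vary the cosine factor.

### 4.1 Arbitrary tables of rank three

The *rank* of a pmf on a discrete torus is the rank of its table as a real matrix. A pmf of rank three is a sum of three products $u_i(x)v_i(y)$ whose factors may change sign, as they do in (1).

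Call $P$ a *three-block distribution* if it is an equally weighted mixture of three product distributions, the $j$th supported in $I_j\times J_j$, where $I_1,I_2,I_3$ are disjoint arcs and $J_1,J_2,J_3$ are disjoint arcs.

**Theorem 3.** *Let $P$ be a pmf on a discrete torus. If its rank is at most two, then $\Delta=0$. If its rank is three, then*

$$|\Delta|\le\frac29,$$

*with equality if and only if $P$ is a three-block distribution.*

For continuous marginals, $\Delta=3\tau-2\rho_S$, wherever the circles are cut. This identity underlies the inequality $|3\tau-2\rho_S|\le1$ of Daniels (1950). Theorem 3 sharpens that inequality for two-term extensions of the Farlie–Gumbel–Morgenstern copula.

**Corollary 3.** *Every copula of the form $C(u,v)=uv+f_1(u)g_1(v)+f_2(u)g_2(v)$ satisfies $|3\tau-2\rho_S|\le2/9$, and the constant is attained.*

See Appendix C for the proofs.

### 4.2 Factors generated by convex bodies

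Let $K\subset\mathbb R^2$ be a convex body with $0$ in its interior. Write $|K|$ for its area and $K^\circ=\{w:z\cdot w\le1\text{ for all }z\in K\}$ for its polar. Given homeomorphisms $\varphi:\mathbb T\to\partial K$ and $\psi:\mathbb T\to\partial K^\circ$, define

$$G(x,y)=1-\varphi(x)\cdot\psi(y)\ge0 .$$

Neither body can be enlarged without making this factor negative somewhere. The unit disc gives the cosine factors with $|\rho|=1$.

Let $M(K)$ be the supremum of $|\Delta|$ over all pmfs proportional to $\mu(x)\nu(y)G(x,y)$, where $\mu$ and $\nu$ are finitely supported pmfs. For $a\in\operatorname{int}K$ and $b\in\operatorname{int}K^\circ$, put

$$K_{a,b}=\left\{\frac{z-a}{1-z\cdot b}:z\in K\right\},\qquad V(K)=\inf_{a,b}\,|K_{a,b}|\,|K_{a,b}^\circ| .$$

Thus $V(K)$ is an infimum of the volume product over projective images of $K$. Klartag (2018) studied the volume product under such maps in convex geometry.

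**Theorem 4.** *For every such $K$, $\varphi$ and $\psi$,*

$$M(K)=\frac{3}{2V(K)}\qquad\text{and}\qquad\frac{3}{2\pi^2}\le M(K)\le\frac29 .$$

*The lower value is taken if and only if $K$ is an ellipse. The upper value is taken by every polygon.*

See Appendix D for the proof.

An ellipse gives the cosine factor, up to reweighting and reparametrizing the two circles. Within this class, the cosine is therefore the unique factor with the lowest ceiling. The formula for $M(K)$ also shows that the bound in Theorem 3 implies Mahler's planar inequality $|K||K^\circ|\ge27/4$. Since we deduce the bound from that inequality, the two statements are equivalent.

## 5 Data analysis

Table 1 evaluates the first bound in (3) at the BGWG estimates published by Dhakad, Jha and Mukherjee (2026), for which $m_1=m_2=16$. The models were not refitted.

**Table 1.** Concordance of the fitted models. The last column is rounded upwards.

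| Station pair | $\hat\rho$ | $\lvert a\rvert$ | $\lvert b\rvert$ | $\lambda$ | Sign of $\Delta$ | Bound on $\lvert\Delta\rvert$ |
|---|---|---|---|---|---|---|
| Gwalior–Mangaluru | $0.804$ | 0.216 | 0.256 | 0.90 | $-$ | 0.071 |
| Chennai–Gwalior | $-0.945$ | 0.931 | 0.702 | 0.68 | $+$ | 0.042 |
| Chennai–Mangaluru | $-0.834$ | 0.910 | 0.001 | 0.42 | $+$ | 0.008 |

**Interpretation.** By Corollary 1, the two fits with negative $\hat\rho$ are rotational. In all three fits the rotational dependence is weak, although $|\hat\rho|>0.8$. For Chennai–Mangaluru, the probabilities of a concordant and a discordant triple differ by less than $0.01$. These statements concern only the rotational dependence of the fitted models. A small $\Delta$ does not imply near independence, as the rank-two case of Theorem 3 shows.

## 6 Conclusion

The concordance of the BWG and BGWG distributions has an exact area formula, its sign is $\delta$ whenever $\rho\ne0$, and its range is fixed by the isoperimetric inequality for polygons. On a 16-point compass, a population with $|\Delta|>0.149$ cannot follow any cosine-tilted model. On any discrete torus, a population with $|\Delta|>2/9$ requires a model of rank at least four.

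We have not determined the largest concordance at ranks $r\ge4$. The uniform diagonal $r\times r$ table gives $(1-1/r)(1-2/r)$, and a proof that this is optimal would extend Mahler's planar inequality.

## Appendix A: Proofs of Theorem 1 and Corollary 1

For a finitely supported function $u:\mathbb T\to\mathbb R^3$, put

$$D(u)=\sum_{x_1,x_2,x_3}o(x_1,x_2,x_3)\det\big(u(x_1),u(x_2),u(x_3)\big).$$

**Lemma 1.** *If a pmf has the form $P(x,y)=u(x)\cdot v(y)$, with $u,v:\mathbb T\to\mathbb R^3$ finitely supported, then $\Delta=D(u)D(v)/6$.*

*Proof.* We use the antisymmetrization familiar from the Cauchy–Binet formula. Fix $x_1,x_2,x_3$. Since $o$ is alternating, averaging over the permutations of $y_1,y_2,y_3$ gives

$$\sum_{y_1,y_2,y_3}o(y_1,y_2,y_3)\prod_{i=1}^3P(x_i,y_i)=\frac16\sum_{y_1,y_2,y_3}o(y_1,y_2,y_3)\det\big[P(x_i,y_j)\big]_{i,j=1}^3 .$$

The last determinant equals $\det(u(x_1),u(x_2),u(x_3))\det(v(y_1),v(y_2),v(y_3))$. Multiply by $o(x_1,x_2,x_3)$ and sum. ∎

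**Proof of Theorem 1.** Apply Lemma 1 with

$$u(x)=\mu(x)(1,\cos x,\sin x),\qquad v(y)=Z^{-1}\nu(y)(1,\rho\cos y,\delta\rho\sin y).$$

The determinant of the three vectors $(1,e(x_i))$ is twice the signed area of the triangle with vertices $e(x_i)$, and its sign is $o(x_1,x_2,x_3)$. Hence $D(u)=2S(\mu)$ and $D(v)=2\delta\rho^2S(\nu)/Z^3$. ∎

**Proof of Corollary 1.** Both supports have at least three points, so $S(\mu)S(\nu)>0$. Moreover,

$$\frac{d}{d\rho}\frac{\rho^2}{(1+\rho\gamma)^3}=\frac{\rho(2-\rho\gamma)}{(1+\rho\gamma)^4}$$

has the sign of $\rho$, because $|\rho\gamma|<1$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 2

Write $[z,w]=z_1w_2-z_2w_1$. Let $p$ be a pmf on points $x_1<\dots<x_m$ of $[0,2\pi)$, and let $\varphi_i\in\mathbb R^2$ satisfy $\sum_i p_i\varphi_i=0$. The vectors $p_1\varphi_1,\dots,p_m\varphi_m$ are the successive edges of a closed polygon, possibly self-intersecting. By the shoelace formula, its signed area is

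$$A(p,\varphi)=\frac12\sum_{i<j}p_ip_j[\varphi_i,\varphi_j].$$

**Lemma 2.** *In this setting, $u(x_i)=p_i(1,\varphi_i)$ has $D(u)=12A(p,\varphi)$.*

*Proof.* The determinant of $(1,\varphi_i),(1,\varphi_j),(1,\varphi_k)$ is $[\varphi_i,\varphi_j]+[\varphi_j,\varphi_k]+[\varphi_k,\varphi_i]$. Cyclic symmetry and (2) give

$$D(u)=3\sum_{i,j,k}p_ip_jp_k\{\operatorname{sgn}(j-i)+\operatorname{sgn}(k-j)+\operatorname{sgn}(i-k)\}[\varphi_i,\varphi_j].$$

The second term in braces contributes zero after summation over $i$, and the third after summation over $j$. The first contributes $6\sum_{i<j}p_ip_j[\varphi_i,\varphi_j]$. ∎

**Lemma 3.** *If the support of $\mu$ has $m\ge3$ points and $a=\sum_x\mu(x)e(x)$, then*

$$S(\mu)\le\tfrac32\,\kappa_m(1-|a|^2)^{3/2}.$$

*For an equally spaced support, equality holds if and only if $\mu$ is uniform.*

*Proof.* We first centre $\mu$ by a standard Lorentz boost. Rotate so that $a=(R,0)$, and put

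$$\sigma=\sqrt{1-R^2},\qquad \Lambda(t,z_1,z_2)=\left(\frac{t-Rz_1}{\sigma},\frac{z_1-Rt}{\sigma},z_2\right).$$

The map $\Lambda$ has determinant $1$, preserves $t^2-z_1^2-z_2^2$, and sends $(1,a)$ to $(\sigma,0,0)$. Thus

$$\Lambda(1,e(x))=w(x)\,(1,e(x')),\qquad w(x)=(1-R\cos x)/\sigma>0 .$$

Taking determinants of triples shows that $x\mapsto x'$ is injective and preserves cyclic order.

Set $\mu'(x')=\mu(x)w(x)/\sigma$. Then $\sum\mu'(x')(1,e(x'))=(1,0,0)$, so $\mu'$ is a pmf on $m$ points with mean vector zero. Since $\det\Lambda=1$,

$$S(\mu)=\sigma^3S(\mu').$$

The edges $\mu'(x')e(x')$, taken in anticlockwise order, form a convex $m$-gon of perimeter $1$. By Lemma 2, $S(\mu')$ is six times its area. The isoperimetric inequality for polygons (see Blåsjö 2005) states that an $m$-gon of perimeter $1$ has area at most $\kappa_m/4$, with equality exactly when it is regular. This proves the bound, and shows that it is attained by the uniform pmf on an equally spaced support.

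Conversely, suppose that the support is equally spaced and equality holds. Then $\mu'$ is uniform on equally spaced points. As cyclic order is preserved, $x_i'-x_j'\equiv x_i-x_j \pmod{2\pi}$. Invariance of the quadratic form gives

$$w(x_i)w(x_j)\{1-\cos(x_i'-x_j')\}=1-\cos(x_i-x_j).$$

Hence $w(x_i)w(x_j)=1$ for all $i\ne j$. Since $m\ge3$, every $w(x_i)$ equals $1$, and $\mu$ is uniform. ∎

**Proof of Theorem 2.** Theorem 1 and Lemma 3 give the first inequality in (3). The second follows from

$$Z\ge1-|a||b|\ge\sqrt{(1-|a|^2)(1-|b|^2)},$$

and the third from $\kappa_m<1/\pi$. Now let the supports be equally spaced and $\rho\ne0$. If $|\Delta|=c(m_1,m_2)\rho^2$, then Lemma 3 holds with equality for both weights, so both are uniform. Conversely, uniform weights give $\lambda=1$ and equality in Lemma 3. ∎

**Proof of Corollary 2.** For $q\in(0,1)$, the function $t\mapsto q^t+q^{m-t}$ is strictly convex and so takes no value three times. The BGWG weights are therefore never uniform, and $|\Delta|<c(m_1,m_2)$. In the BWG family, $\Delta$ is continuous in $(q,s,\rho)$ and vanishes at $\rho=0$. For $\rho=1$ it tends to $\delta\,c(m_1,m_2)$ as $q,s\to1$, because the weights tend to uniform. The intermediate value theorem completes the proof. ∎

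## Appendix C: Proofs of Theorem 3 and Corollary 3

All convex bodies in this appendix are planar and contain $0$ in their interior. Write $h_W(v)=\max_{w\in W}v\cdot w$. We use two published results.

*Wulff's inequality* (Taylor 1978; Fonseca and Müller 1991). Let $W$ be a convex body, and let $E$ be bounded by a simple polygon with side lengths $\ell_i$ and outer unit normals $n_i$. Then $\sum_i\ell_ih_W(n_i)\ge2\sqrt{|E||W|}$, with equality only if $E$ is a translate of a positive multiple of $W$.

*Mahler's inequality* (Mahler 1939; see also Böröczky et al. 2013). Every convex body satisfies $|K||K^\circ|\ge27/4$, with equality only if $K$ is a triangle with centroid $0$.

**Lemma 4.** *Let $W$ be a convex body. Let a closed polygon, possibly self-intersecting, have edges $v_i$ and signed area $A$, and put $L=\sum_ih_W(v_i)$. Then $|A|\le L^2/(4|W|)$. If equality holds with $L>0$ and $W$ a triangle, then the nonzero edges point along the outer normals of $W$, and those with a common direction are cyclically consecutive.*

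*Proof.* Delete the zero edges and subdivide at all vertices and crossings. The polygon becomes a closed walk in a plane graph. This walk splits into directed cycles, each of which is a simple polygon or a segment traversed back and forth. Let the cycles have signed areas $A_j$ and $h_W$-lengths $L_j>0$. Then $A=\sum A_j$ and $L=\sum L_j$.

A back-and-forth cycle has $A_j=0$. For a simple cycle, rotate the enclosed region by a quarter-turn, in the sense that carries its outer normals to the original edge directions. Wulff's inequality gives $|A_j|\le L_j^2/(4|W|)$. Therefore

$$4|W||A|\le\sum_jL_j^2\le L^2 .$$

Equality with $L>0$ forces a single simple cycle, whose rotated region is homothetic to $W$. This gives the last assertion. ∎

**Lemma 5.** *Let $K$ be a convex body, and let*

$$P(x,y)=p(x)\,\tilde p(y)\{1-\varphi(x)\cdot\psi(y)\},\tag{4}$$

*where $p,\tilde p$ are finitely supported pmfs, $\varphi(x)\in K$, $\psi(y)\in K^\circ$, and $\sum p\varphi=\sum\tilde p\psi=0$. Then*

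$$\Delta=24A(p,\varphi)A(\tilde p,\psi)\qquad\text{and}\qquad|\Delta|\le\frac{3}{2|K||K^\circ|}.$$

*Proof.* Apply Lemmas 1 and 2 to $u=p\,(1,\varphi)$ and $v=\tilde p\,(1,-\psi)$, noting that $A(\tilde p,-\psi)=A(\tilde p,\psi)$. This gives the identity. Since $h_{K^\circ}(\varphi(x))\le1$ and $h_K(\psi(y))\le1$, Lemma 4 gives $|A(p,\varphi)|\le1/(4|K^\circ|)$ and $|A(\tilde p,\psi)|\le1/(4|K|)$. ∎

**Proof of Theorem 3.** If the rank is at most two, the vectors $u(x)$ in Lemma 1 can be chosen in a plane through $0$, so $\Delta=0$.

Let the rank be three. Delete the zero rows and columns, and let $p,\tilde p$ be the marginals. Then

$$P-p\tilde p^{\top}=(I-p\mathbf 1^\top)P .$$

The kernel of $I-p\mathbf 1^\top$ is spanned by $p=P\mathbf 1$, which lies in the column space of $P$. Hence $P-p\tilde p^\top$ has rank two. Write it as $-\Phi\Psi^\top$, where $\Phi$ and $\Psi$ each have two independent columns. Its row and column sums vanish, so $\mathbf 1^\top\Phi=\mathbf 1^\top\Psi=0$. Dividing the rows of $\Phi$ by $p(x)$ and those of $\Psi$ by $\tilde p(y)$ gives the form (4), with $\sum p\varphi=\sum\tilde p\psi=0$.

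Let $K$ be the convex hull of the points $\varphi(x)$. They span the plane and have mean zero under positive weights, so $0\in\operatorname{int}K$. Nonnegativity of $P$ says that $\psi(y)\in K^\circ$. Lemma 5 and Mahler's inequality give

$$|\Delta|\le\frac32\cdot\frac4{27}=\frac29 .$$

Suppose that equality holds. Then $K$, and hence $K^\circ$, is a triangle with centroid $0$. Also $h_{K^\circ}(\varphi(x))=h_K(\psi(y))=1$ for all $x,y$, and both polygons give equality in Lemma 4.

The outer normals of $K^\circ$ point to the vertices of $K$. So each $\varphi(x)$ is a vertex of $K$, and the level sets of $\varphi$ lie in three disjoint arcs. Each has mass $1/3$, because $\sum p\varphi=0$ is the centroid. The same holds for $\psi$ and $K^\circ$. For a vertex $w$ of $K^\circ$, the quantity $1-z\cdot w$ is $0$ at the two vertices $z$ of the corresponding side of $K$, and $3$ at the opposite vertex. Thus (4) is a three-block distribution.

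Conversely, take three draws from a three-block distribution and condition on their components. If two draws share a component, exchanging their first coordinates preserves the conditional law and reverses the sign of the product of orientations. These cases contribute zero. The components are all distinct with probability $2/9$, and the product is then a fixed sign. ∎

**Proof of Corollary 3.** Take three independent draws $(U_i,V_i)$ from $C$, identify $[0,1)$ with the circle, and expand $\Delta$ by (2). The three matched products each have expectation $\tau$. The six others each have expectation

$$-E\{\operatorname{sgn}(U_1-U_2)\operatorname{sgn}(V_1-V_3)\}=-\rho_S/3 .$$

Hence $\Delta=3\tau-2\rho_S$.

Grouping each coordinate into $m$ equal intervals gives a table of rank at most three. The grouping alters an orientation only if two draws share an interval in some coordinate, which has probability at most $6/m$. Apply Theorem 3 and let $m\to\infty$. The copula that is uniform on the three diagonal squares of side $1/3$ has the required form, and it has $\Delta=2/9$ by the exchange argument above. ∎

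## Appendix D: Proof of Theorem 4

**Change of centre.** Fix $a\in\operatorname{int}K$ and $b\in\operatorname{int}K^\circ$. Put $Z=1-a\cdot b>0$ and $N=ZI+ba^\top$, so that $\det N=Z$. For $z\in K$ and $w\in K^\circ$, define

$$z'=\frac{z-a}{1-z\cdot b},\qquad w'=\frac{N(w-b)}{1-a\cdot w}.$$

Both denominators are positive, and both maps are nonsingular projective maps because $Z\ne0$. In particular, $K_{a,b}$ is a convex body with $0$ in its interior. Expansion gives

$$Z(1-z\cdot w)=(1-z\cdot b)(1-a\cdot w)-(z-a)^\top N(w-b),$$

that is,

$$1-z\cdot w=\frac{(1-z\cdot b)(1-a\cdot w)}{Z}\,(1-z'\cdot w').\tag{5}$$

Let $\varphi'$ and $\psi'$ be the images of $\varphi$ and $\psi$ under these maps. Then $\varphi'$ is a homeomorphism onto $\partial K_{a,b}$. Since $\min_{z\in K}\{1-z\cdot\psi(y)\}=0$, identity (5) shows that $\psi'(y)\in\partial K_{a,b}^\circ$. A continuous injection between topological circles is onto, so $\psi'$ is a homeomorphism onto $\partial K_{a,b}^\circ$. By (5), the factors $G$ and $1-\varphi'\cdot\psi'$ generate the same family of pmfs.

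**Upper bound.** Let $P\propto\mu\nu G$ have $\Delta\ne0$. By Lemma 1, the points $\varphi(x)$ with $\mu(x)>0$ are not collinear. Hence $a=\sum\mu\varphi$ lies in $\operatorname{int}K$, and likewise $b=\sum\nu\psi$ lies in $\operatorname{int}K^\circ$. The normalizing constant of $P$ is $Z=1-a\cdot b$. By (5),

$$P=p\,\tilde p\,(1-\varphi'\cdot\psi'),\qquad p=\frac{\mu\,(1-\varphi\cdot b)}Z,\qquad\tilde p=\frac{\nu\,(1-a\cdot\psi)}Z .$$

Here $p$ and $\tilde p$ are pmfs with $\sum p\varphi'=\sum\tilde p\psi'=0$. Lemma 5, applied to $K_{a,b}$, gives $|\Delta|\le3/(2V(K))$.

**Lower bound.** Fix any $a\in\operatorname{int}K$ and $b\in\operatorname{int}K^\circ$. Let $Q$ be a polygon inscribed in $K_{a,b}$, with vertices $\varphi'(x_i)$ and with $0$ in its interior. The sides of $Q^\circ$ have outer unit normals $n_i=\varphi'(x_i)/|\varphi'(x_i)|$. Denote their lengths by $\ell_i$. Choose $t>0$ and a pmf $p$ such that $p_i\varphi'(x_i)=t\ell_in_i$.

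These vectors are the successive edges of a rotated copy of $tQ^\circ$. They therefore sum to zero, and $|A(p,\varphi')|=t^2|Q^\circ|$. Since $h_{Q^\circ}(\varphi'(x_i))=1$,

$$1=\sum_ip_i=t\sum_i\ell_ih_{Q^\circ}(n_i)=2t|Q^\circ| .$$

Hence $|A(p,\varphi')|=1/(4|Q^\circ|)$.

Construct $\tilde p$ in the same way from a polygon $\tilde Q$ inscribed in $K_{a,b}^\circ$. The pmf $p\tilde p(1-\varphi'\cdot\psi')$ belongs to the family generated by $G$, and Lemma 5 gives

$$|\Delta|=\frac{3}{2|Q^\circ||\tilde Q^\circ|}.$$

Let $Q\to K_{a,b}$ and $\tilde Q\to K_{a,b}^\circ$ in the Hausdorff metric, and take the supremum over $a,b$. This proves $M(K)=3/(2V(K))$.

**The lower value.** The Blaschke–Santaló inequality (see Meyer and Pajor 1990) states that

$$\min_{a\in\operatorname{int}K}|K|\,|(K-a)^\circ|\le\pi^2,$$

with equality if and only if $K$ is an ellipse. Since $K_{a,0}=K-a$, it follows that $M(K)\ge3/(2\pi^2)$, strictly unless $K$ is an ellipse.

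If $K$ is an ellipse, take $a$ to be its centre and $b=0$. Then $\varphi'(x)=Be(f(x))$ and $\psi'(y)=B^{-\top}e(g(y))$ for an invertible matrix $B$ and homeomorphisms $f,g$ of $\mathbb T$. The factor becomes $1-\cos(f(x)-g(y))$. Homeomorphisms of the circles preserve $|\Delta|$, and $\Delta=0$ if either support has fewer than three points. Theorem 2 therefore gives $M(K)\le3/(2\pi^2)$.

**The upper value.** Mahler's inequality gives $V(K)\ge27/4$, so $M(K)\le2/9$.

Let $K$ be a polygon. Choose adjacent vertices $z_1,z_2$ and a third vertex $z_3$. Let $w_1,w_2,w_3$ be the vertices of $K^\circ$ that correspond to the side $z_1z_2$, the other side through $z_1$, and a side avoiding $z_1$. Then $G_{ij}=1-z_i\cdot w_j$ is zero for $i+j<4$ and positive for $i+j=4$.

Give $\varphi^{-1}(z_i)$ weight proportional to $\varepsilon^i/G_{i,4-i}$, and give $\psi^{-1}(w_j)$ weight proportional to $\varepsilon^j$. As $\varepsilon\to0$, the resulting pmf tends to the uniform distribution on the three cells with $i+j=4$. This limit has $|\Delta|=2/9$, so $M(K)=2/9$. ∎
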